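# A Short Convergence Proof for Sketched Dirichlet-Categorical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for latent Dirichlet-Categorical models can save memory by keeping their counts in count-min sketches built from approximate counters. Tassarotti, Tristan and Wick proved that the equilibrium of such a sampler converges weakly to the exact equilibrium as the sketches are made more accurate. We give a short, self-contained proof of their theorem. It examines just one outcome of the sketch, in which no two keys collide and no counter skips an increment. A lower bound on the probability of that outcome is enough to identify the limit. The proof needs no moment estimates, no Skorokhod representation, and no perturbation theorem for Markov chains.

## 1 Introduction

Running Markov chain Monte Carlo (MCMC) at scale often means replacing a transition kernel with a cheaper approximation. The replacement usually changes the equilibrium, and one would like the change to vanish as the approximation improves.

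One line of work bounds this change under assumptions on how fast the exact chain mixes (Roberts et al., 1998; Rudolf and Schweizer, 2018). Another relies on continuity and compactness, and obtains convergence without a rate (Karr, 1975).

Tassarotti et al. (2019) take the second approach for samplers that tabulate a large matrix of counts, such as those for latent Dirichlet allocation (LDA). They store the matrix in count-min sketches whose cells are approximate counters. Their main result, Theorem 4.5 in the arXiv version, says that the sketched equilibria converge weakly to the exact one.

Their proof, the only previous one we know of, has several stages. Markov's and Chebyshev's inequalities, with the variance formula for approximate counters, show that the sketch is consistent on a fixed matrix. Skorokhod's representation theorem and a uniformity argument extend this to convergent sequences of random matrices. The convergence is then carried through the rest of the sweep. Finally, Karr's theorem turns convergence of kernels into convergence of equilibria.

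We replace these stages with a single inequality. We keep one outcome of the sketch and discard all the others, which bounds the sketched kernel from below. It follows that every limit point $\nu$ of the sketched equilibria satisfies $\nu\ge\nu P$, where $P$ is the exact kernel. Both sides have mass one, so they are equal.

The ingredients have precedents. Identifying subsequential limits through uniqueness is the classical method behind results such as Karr's. The passage from $\nu\ge\nu P$ to equality is standard for truncations of countable chains; see the proof of Theorem 1 of Infanger et al. (2022), who credit the underlying convergence result to Seneta (1980). Appendix A of Tassarotti et al. already conditions on a counter receiving no increments from other keys. It also remarks informally, in connection with merging, that counters of base near 1 are likely to record the true number of increments. What we add is that this one event, together with a suitable test function, proves the whole theorem.

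**Contribution**

1. We bound from below the probability that the combined sketch has neither a collision nor a skipped increment (§3).
2. We deduce the convergence theorem at full strength directly from that bound (§4).

## 2 Sketching a Matrix of Counts

The object to be stored is a matrix $c\in\mathbb N^{K\times V}$, where $c_{kv}$ counts the occurrences of key $v$ in component $k$. We recall the two data structures involved. Only their definitions will be needed.

### 2.1 Sketch 1: count-min

A count-min sketch (Cormode and Muthukrishnan, 2005) has $l$ arrays of $w$ counters each, all starting at zero. Array $i$ comes with a random hash function $h_i$ that is 2-universal:

$$\Pr[h_i(u)=h_i(v)]\le 1/w\qquad\text{for } u\ne v.$$

Inserting key $v$ increments counter $h_i(v)$ of array $i$, for every $i$. Querying $v$ returns the least reading among these $l$ counters.

### 2.2 Sketch 2: approximate counters

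An approximate counter of base $b>1$ (Morris, 1978) holds an integer $x$, initially zero. When incremented, it advances to $x+1$ with probability $b^{-x}$, and otherwise *skips* the increment. Its reading is

$$\phi_b(x)=\frac{b^x-1}{b-1}.$$

We use this formula for all real $x\ge0$, set $\phi_1(x)=x$, and apply $\phi_b$ to matrices entrywise. By the mean value theorem, $\phi_b(x)=x\xi^{x-1}$ for some $\xi\in[1,b]$. Hence $\phi_b(x)$ is jointly continuous in $b\ge1$ and $x\ge0$, including at $b=1$.

## 3 Combined Sketching: One Likely Outcome

Fix parameters $\psi=(b,l,w)$. Give each row $k$ of $c$ a count-min sketch whose cells are approximate counters of base $b$, and insert each key $v$ into it $c_{kv}$ times. The counters use coins that are independent of each other and of the hash functions. Let $Q_\psi(c)$ be the random $K\times V$ matrix of query results, and write $\|c\|^2=\sum_{k,v}c_{kv}^2$.

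**Lemma 3.1.** *For every $c\in\mathbb N^{K\times V}$,*

$$\Pr\big[Q_\psi(c)=\phi_b(c)\big]\;\ge\;\Big(1-\frac{KV^2l}{w}\Big)\,b^{-l\|c\|^2}.$$

*Proof.* There are at most $Kl$ hash functions and fewer than $V^2$ pairs of keys. By the union bound, all the hash functions are injective with probability at least $1-KV^2l/w$.

Condition on any such choice of hash functions. Entry $(k,v)$ then has $l$ counters to itself, and each receives $c_{kv}$ increments. A counter skips none of its first $m$ increments with probability $\prod_{j=0}^{m-1}b^{-j}\ge b^{-m^2}$. By independence, with probability at least $b^{-l\|c\|^2}$ no counter skips at all. In that case every counter of entry $(k,v)$ holds $c_{kv}$, and the query returns $\phi_b(c_{kv})$. ∎

The lemma also holds for correlated counters, which share one random number per insertion, with or without conservative update (Pitel and Fouquier, 2015; Tassarotti et al., 2019, §3.2). When the hash functions are injective, the $l$ counters of an entry then move as a single counter, which can only raise the probability that none skips.

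## 4 Asymptotic Convergence

We now place the sketch inside a Markov chain, in the setting of Tassarotti et al. Let $Y$ be a complete separable metric space. States are pairs $(c,z)$ in

$$E=\mathbb R_{\ge0}^{K\times V}\times Y.$$

For a measure $\nu$, a Markov kernel $M$ and a bounded measurable function $f$, write $\nu f=\int f\,d\nu$ and $Mf(s)=\int M(s,ds')f(s')$. The kernel $M$ is *Feller* if $Mf$ is continuous whenever $f$ is bounded and continuous. Equivalently, $s_n\to s$ implies $M(s_n,\cdot)\Rightarrow M(s,\cdot)$, where $\Rightarrow$ denotes weak convergence.

The exact chain and the $n$th sketched chain have kernels

$$P=P_{\mathrm{pre}}\,U\,P_{\mathrm{post}},\qquad P_n=P_{\mathrm{pre}}\,U_n\,P_{\mathrm{post}}$$

on $E$. The phases $P_{\mathrm{pre}}$ and $P_{\mathrm{post}}$ update $z$. The phase $U$ replaces $c$ by an integer matrix $c'$ whose law depends on $z$. The phase $U_n$ performs $U$ and then replaces $c'$ by $Q_{\psi_n}(c')$, using fresh randomness. The hypotheses are as follows.

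1. The parameters $\psi_n=(b_n,l_n,w_n)$ are *consistent*: $b_n\to1$, $w_n\to\infty$, and the integers $l_n\ge1$ are bounded.
2. The kernels $P_{\mathrm{pre}}$, $U$ and $P_{\mathrm{post}}$ are Feller.
3. A compact set $S\subseteq E$ contains the states of the exact chain and of all the sketched chains.
4. On $S$, the kernel $P$ has a unique stationary distribution $\mu$, and each $P_n$ has a stationary distribution $\mu_n$.

Uniqueness refers to the common state space of the chains, as it must for the appeal to Karr's theorem in the original proof (see Example 2).

We use two textbook facts (Billingsley, 1999, Theorems 5.1 and 1.2). Every sequence of probability measures on a compact metric space has a weakly convergent subsequence. A Borel probability measure on a metric space is determined by the integrals of continuous functions with values in $[0,1]$.

**Theorem 4.1** (Tassarotti, Tristan and Wick). *Under hypotheses 1–4, $\mu_n\Rightarrow\mu$.*

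*Proof.* Since $S$ is compact and $\mu$ is unique, it suffices to show that every subsequential limit $\nu$ of $(\mu_n)$ satisfies $\nu=\nu P$. Pass to a subsequence along which $\mu_n\Rightarrow\nu$.

Fix a continuous $f:E\to[0,1]$. Then $g=P_{\mathrm{post}}f$ is also continuous with values in $[0,1]$. For $\beta>1$ define

$$g_\beta(c,z)=\beta^{-\|c\|^2}\min_{1\le b\le\beta}g\big(\phi_b(c),z\big).$$

Minimizing a jointly continuous function over a fixed compact interval preserves continuity, so $g_\beta:E\to[0,1]$ is continuous. Since $\phi_b(c)\to c$ as $b\to1$, we have $g_\beta\uparrow g$ pointwise as $\beta\downarrow1$.

Put $a_n=1-KV^2l_n/w_n$. By consistency, $a_n\to1$, and for all large $n$ we have $a_n\ge0$ and $b_n\le b_n^{l_n}\le\beta$. Because $g\ge0$, we may discard every outcome except the one in Lemma 3.1. For such $n$, every integer matrix $c$ and every $z$, this gives

$$\mathbb E\,g\big(Q_{\psi_n}(c),z\big)\;\ge\;a_n\,b_n^{-l_n\|c\|^2}\,g\big(\phi_{b_n}(c),z\big)\;\ge\;a_n\,g_\beta(c,z).$$

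Integrating against $U$ yields $U_ng\ge a_nUg_\beta$. By stationarity of $\mu_n$,

$$\mu_nf\;=\;\mu_nP_{\mathrm{pre}}U_n\,g\;\ge\;a_n\,\mu_nP_{\mathrm{pre}}U\,g_\beta .$$

The function $P_{\mathrm{pre}}Ug_\beta$ is bounded, continuous and independent of $n$. Letting $n\to\infty$ therefore gives $\nu f\ge\nu P_{\mathrm{pre}}Ug_\beta$. Letting $\beta\downarrow1$, monotone convergence gives

$$\nu f\;\ge\;\nu P_{\mathrm{pre}}Ug\;=\;\nu Pf .$$

The same inequality for $1-f$ reads $\nu f\le\nu Pf$. Hence $\nu=\nu P$. ∎

The proof uses less than was assumed. Consistency enters only through $b_n^{l_n}\to1$ and $l_n/w_n\to0$, so the number of hash functions may be unbounded. Compactness serves only to extract subsequences, so by Prokhorov's theorem tightness of $(\mu_n)$ suffices if $\mu$ is unique on $E$. Finally, $U$ may be any Feller kernel on $E$ that outputs integer counts, so it may read the old counts and update $z$.

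We close with an application and an example concerning uniqueness.

**Example 1: stochastic EM for LDA.** Take a corpus of $N$ tokens. Let $c$ hold the topic-word counts, and let $z$ hold the document-topic counts, which range over a finite set $Y$. Let $P_{\mathrm{pre}}$ and $P_{\mathrm{post}}$ be the identity. The kernel $U$ independently assigns each occurrence of word $v$ in document $m$ to topic $k$ with probability proportional to

$$(z_{mk}+\alpha)\,\frac{c_{kv}+\eta}{\sum_u(c_{ku}+\eta)},\qquad \alpha,\eta>0,$$

and then recounts. There are finitely many assignments, and the probability of each is positive and continuous in $(c,z)$. Thus $U$ is Feller and has exactly one stationary distribution on $E$.

No counter can exceed $N$, so each $P_n$ maps into a finite set and has a stationary distribution. With $\bar b=\sup_nb_n$, all the chains take values in the compact set $[0,\phi_{\bar b}(N)]^{K\times V}\times Y$. By the remark on $U$ above, $\mu_n\Rightarrow\mu$ for every consistent sequence of parameters.

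**Example 2: where uniqueness must hold.** Uniqueness on a smaller set that is closed under the exact chain would not suffice. Take $K=V=1$ and $Y=\{0,1\}$. Let $P_{\mathrm{pre}}$ be the identity, and let $U$ set $c=2$. Let $P_{\mathrm{post}}$ set $z=1$ with probability $\min(1,|c-2|)$ and otherwise leave $z$ alone. These kernels are Feller, and the exact chain never leaves the state $(2,0)$.

A counter that has received two increments reads $1$ or $1+b$, never $2$. Every sketched chain is therefore absorbed in $\{z=1\}$, and $\mu_n$ cannot converge to the point mass at $(2,0)$.

## 5 Conclusion

The convergence of sketched equilibria does not require an analysis of the errors caused by collisions and skipped increments. It is enough that, with probability tending to one, neither occurs, and that the resulting reading tends to the true count. This gives a lower bound on the sketched kernel, and conservation of mass supplies the matching upper bound in the limit.
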